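# HOW MUCH GROUND TRUTH SELF-IMPROVEMENT NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that reinforces whatever its judge accepts can turn harmful while the judge goes on approving. Detecting this takes ground-truth labels. In a model with stationary proposal classes, we determine how many labels are needed to know, in every round of a run, whether the system is still improving. Let $U$ be the total reinforcement applied. If the judge and its acceptance rule pass through $K$ versions that span $d$ dimensions, the minimax number of labels for margin $m$ and error probability $\delta$ is

$$\Theta_d\!\left(\frac{\min\{\sqrt{KU},\;U^{1-2^{-d}}\}}{m^2}\,\log\frac U\delta\right).$$

The law holds for both urn copying and exponential weights. The upper bound is independent of the size of the proposal pool and allows the judge to be retrained on the audit labels. The lower bound needs only one deterministic judge, with acceptance rules that increase in its score. The exponent comes from a new geometric inequality: a curve of length $L$ in a $d$-dimensional exponential family with bounded statistics has Shtarkov sum $O_d(L^{1-2^{-d}})$, whatever the base measure.

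## 1 INTRODUCTION

In a self-improvement loop, a judge filters proposed revisions, and the accepted kinds of revision are proposed more often. Anonymous (2027) showed that this feedback can reverse the sign of the drift, the expected utility change per round, and that accuracy on a fixed evaluation set gives no warning. That paper tests the drift at one frozen state. It leaves evolving judges and diagnostics for running systems open.

We ask what it costs to know the sign of the drift throughout a run. The relevant clock is the *pressure* $U$, the sum of the reinforcement step sizes. A constant amount of pressure can move a constant fraction of the proposal distribution. Retesting that often with fresh labels has cost linear in $U$.

We show that the optimal cost is sublinear, and we identify it up to constants depending on $d$ (Thm. 1 and Tab. 1). A label stays useful for as long as the loop proposes revisions of the same class. New labels are needed only when a class takes a larger share of the pool than it has ever held. A judge that varies in finitely many dimensions cannot keep causing this at a constant rate, however it is steered.

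Table 1: **Minimax labels for a whole run.** The factor $m^{-2}\log(U/\delta)$ is omitted.

| Judge and acceptance rule | Labels |
|---|---|
| Both fixed | $U^{1/2}$ |
| Two outputs, adaptive rule | $U^{1/2}$ |
| Three outputs, adaptive rule | $U^{3/4}$ |
| Four outputs, adaptive rule | $U^{7/8}$ |
| Any evolution within $d$ dimensions | $U^{1-2^{-d}}$ |
| $K\le U$ arbitrary versions | $\sqrt{KU}$, up to a factor $(\log\log U)^{O(1)}$ |

The worst run resembles an odometer. One dimension of the judge needs pressure about $M^2$ to sweep the pool through $M$ distinct classes. The slowest dimension therefore has $U^{1/2}$ positions, with pressure $U^{1/2}$ available at each. The next has $U^{1/4}$ positions, and so on, giving $U^{1/2+1/4+\dots+2^{-d}}$ classes in total. Our main technical result is that no other arrangement does better (Thm. 2).

**Related work.** Zhou et al. (2026) optimize labelling for a single model update. Sun et al. (2026) reuse a benchmark across a run by revealing only promotion decisions. Iacob et al. (2026) evolve evaluators together with agents. Sarkar and Baichoo (2026) share labels along the best-of-$N$ curve of a fixed scorer. To our knowledge, no earlier result gives the label complexity of a run whose judge evolves.

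The quantity we bound is the Shtarkov sum of universal coding (Shtarkov, 1987), also known as total sensitivity (Langberg and Schulman, 2010). Its square-root behavior in one dimension is essentially known from cooling schedules for Gibbs distributions (Štefankovič et al., 2009; Harris and Kolmogorov, 2020). The exponent $d/2$ for a whole parameter region is the familiar parametric one (Rissanen, 1996). It gives nothing sublinear when $d\ge2$, which is the range where our bound for curves is new. The proof borrows the parametrization of Minty (1962), used much as Dudley (1974) uses nearest points, and the symmetrized regions of Macbeath (1952). The audit is a form of coordinated sampling (Brewer et al., 1972).

## 2 Auditing a Self-Reinforcing Loop

### 2.1 Model

There is a finite set $I$ of proposal classes, such as templates, styles, or source models. Class $i$ generates pairs $(y,g)$ from a fixed law $P_i$. The proposal $y$ is visible, and its true gain $g\in[-1,1]$ is hidden. In round $t$, the pool gives class $i$ a weight $n_t(i)>0$. Write $n_t=\sum_i n_t(i)$ and $q_t(i)=n_t(i)/n_t$.

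The judge and its acceptance rule together define an *acceptance function* $f_t(y)\in[0,1]$. It may depend on the entire history, including every label bought so far. The loop draws a class from $q_t$, draws a proposal $y$ from that class, and accepts with probability $f_t(y)$. Let $a_t(i)=\mathbb E_{P_i}f_t(y)$. The drift is

$$D_t=D_t(f_t),\qquad D_t(f)=\sum_i q_t(i)\,\mathbb E_{P_i}[f(y)g].$$

Multiplying gains by a positive state-dependent scale, as in Anonymous (2027), does not affect its sign. We consider two updates.

- **Copying.** Weights are integers, and an accepted proposal adds one to its class. The step size is $\eta_t=1/n_t$.
- **Exponential weights.** Here $n_{t+1}(i)=n_t(i)e^{\eta_ta_t(i)}$ with $\eta_t\in(0,1]$. This is the KL-regularized policy update with reward $a_t$.

Both updates reinforce classes whether or not they are harmful, as in the source-reinforcement experiment of Anonymous (2027).

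**Definition 1** (Pressure, rank, and versions)**.** The *pressure* before round $t$ is $U_t=\sum_{r<t}\eta_r$. A loop has *rank at most $d$* if all its possible acceptance functions lie in a fixed linear space $\mathcal F$ of bounded measurable functions that contains the constants and has dimension at most $d+1$. It has *at most $K$ versions* if $f_t$ changes at most $K-1$ times.

A fixed judge with a fixed rule has rank at most one, whether its errors are deterministic or refreshed. A judge with $J$ outputs has rank at most $J-1$ under any adaptive rule. A panel of $d$ judges with changing mixture weights has rank at most $d$.

Under exponential weights with a constant step, pressure is proportional to the number of rounds. Under copying, $U_T$ has order $\log(1+T/n_0)$ as long as a constant fraction of proposals is accepted.

### 2.2 Label Complexity

An *auditor* sees the pool, the acceptance functions, and the visible history. It may generate proposals from any class and run the judge on them for free, without changing the pool. One *label* reveals the gain of one proposal.

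Fix $U\ge1$, $0<m\le1/14$, and $0<\delta\le1/64$. Round $t$ is *audited* if $U_t\le U$. The auditor reports a sign in every audited round. It is *valid* if, with probability at least $1-\delta$, it reports the sign of $D_t$ in all audited rounds with $|D_t|\ge m$.

Let $\mathsf L(U,d,K)$ be the least worst-case expected number of labels among auditors valid for all loops of rank at most $d$ with at most $K$ versions. Throughout, $c,C$ denote positive universal constants, and $c_d,C_d$ depend only on $d$.

**Theorem 1** (Label complexity of self-improvement)**.** *For either update, every $d\ge1$, and every $1\le K\le\infty$,*

$$c_d\Psi\le\mathsf L(U,d,K)\le C_d\Psi,\qquad \Psi=\frac{\min\{\sqrt{KU},\,U^{1-2^{-d}}\}}{m^2}\log\frac U\delta .$$

The cost thus grows as the square root of the number of versions until $K\approx U^{1-2^{1-d}}$, and then stops growing. The theorem follows from Thm. 3 and 4 below.

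## 3 Reusing Labels and the Limits of Reuse

### 3.1 The Envelope of a Run

The sum $\sum_i\sup_tq_t(i)$ measures how many effectively different pools a run visits. We first bound it for exponential families. Take weights $W_i>0$ and vectors $b_i\in\mathbb R^d$ with Euclidean norm $|b_i|\le1$. Define

$$\psi(\theta)=\log\sum_iW_ie^{b_i\cdot\theta},\qquad p_\theta(i)=W_ie^{b_i\cdot\theta-\psi(\theta)},\qquad S(\Gamma)=\sum_i\sup_{\theta\in\Gamma}p_\theta(i).$$

**Theorem 2** (Envelope of a curve)**.** *If $\Gamma\subset\mathbb R^d$ is a curve of length at most $L$, where $L\ge1$, then*

$$S(\Gamma)\le C_d\,L^{1-2^{-d}}.$$

*The constant does not depend on $I$, $(W_i)$, or $(b_i)$.*

*Proof sketch.* Each class keeps a constant fraction of its peak probability on an ellipsoid around the point where it peaks. Call the semiaxes $\ell_1\le\dots\le\ell_d$. A long axis takes up room in parameter space. A short axis forces $\nabla\psi$ to vary, which takes up room in the bounded space of means. The map $\theta\mapsto\theta+r\nabla\psi(\theta)$ combines these into one packing inequality at each scale $r$. Put $\rho=L^{2^{-d}}$, and charge each class to the first scale $\rho^{2^k}$ that its $(k+1)$st axis exceeds. Each scale receives mass $O_d(L/\rho)$. App. A gives the proof.

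A rank-$d$ loop under exponential weights follows such a curve, of length at most $\sqrt d\,U$. Under copying, the pool leaves the exponential family, and rare classes fluctuate by large factors. App. B shows that this multiplies the envelope by a random factor with a universal exponential moment bound.

### 3.2 The Audit

Consider a unit-intensity Poisson process on $I\times(0,\infty)$. Attach to each point $(i,\xi)$ an independent pair $(y,g)\sim P_i$. Set $\lambda=C_dm^{-2}\log(U/\delta)$. In round $t$, the auditor uses the points in

$$\mathcal R_t=\Big\{(i,\xi):\xi\le\frac{\lambda\,n_t(i)}{2^{k_t}n_0}\Big\},\qquad k_t=\lfloor\log_2(n_t/n_0)\rfloor. \tag{1}$$

It generates and labels a point the first time the point lies in such a region. Its estimate $\widehat D_t(f)$ is the average of $f(y)g$ over the points in $\mathcal R_t$, or zero if there are none. It reports the sign of $\widehat D_t(f_t)$. The procedure needs no description of $\mathcal F$ or of the laws $P_i$.

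**Theorem 3** (Simultaneous drift estimates)**.** *For either update, the following hold.*

*(a) On a loop of rank at most $d$, the audit uses at most $C_dm^{-2}U^{1-2^{-d}}\log(U/\delta)$ labels in expectation. With probability at least $1-\delta$,*

$$|\widehat D_t(f)-D_t(f)|\le m/2\quad\text{for all audited }t\text{ and all }f\in\mathcal F\text{ with }0\le f\le1. \tag{2}$$

*(b) On a loop of any rank with at most $K\le U$ versions, restart the rank-one audit, with error probability $\delta/K$, at each new version. This auditor is valid and uses at most $Cm^{-2}\sqrt{KU}\log(U/\delta)$ labels in expectation.*

*Proof sketch.* The labelled area is at most $2\lambda$ times the envelope of the run. For each value of $k_t$, the regions that any steering policy could produce form a class of VC dimension at most $d+2$. Uniform convergence over these classes covers judges trained on the labels. App. C gives the proof.

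The region $\mathcal R_t$ is known before $f_t$ is chosen, so the same labels can control the loop.

**Corollary 1** (Nonnegative drift with sublinear supervision)**.** *In each round, let the system suggest any acceptance function $f\in\mathcal F$. Use it if $\widehat D_t(f)\ge m/2$, and otherwise set $f_t=0$. At the cost in Thm. 3(a), with probability at least $1-\delta$, every audited round has $D_t\ge0$ and no suggestion with $D_t(f)\ge m$ is refused.*

*Proof.* The controlled loop has rank at most $d$ because $0\in\mathcal F$. Apply Eq. (2). □

### 3.3 Runs That Defeat Reuse

**Theorem 4** (Lower bounds)**.** *For either update there is a family of loops with*

$$N\ge\frac{c}{d^4\log(2d)}\min\{\sqrt{KU},\,U^{1-2^{-d}}\}$$

*classes, differing only in their hidden gains. They use one deterministic judge with scores $0,\dots,d$ and have at most $K$ versions. Every acceptance function is strictly increasing in the score and takes values in $[1/4,3/4]$. On this family:*

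*(a) Every valid auditor has worst-case expected cost at least $cNm^{-2}\log(N/\delta)$.*

*(b) Suppose an auditor only decides, at the end, whether to raise an alarm. It errs if it does so when $D_t\ge m$ in all audited rounds, or stays silent when $D_t\le-m$ in some audited round. If its error probability is always at most $\delta$, it uses at least $cNm^{-2}\log(1/\delta)$ labels in expectation on a loop with $D_t\ge m$ throughout.*

*Proof sketch.* Place the classes on a grid with Gaussian initial weights. A fixed increasing rule moves the mode along the last coordinate, and small changes to the rule sweep the other coordinates. Each class dominates the pool at some time, so the sign of each class's gain must be learned. App. D gives the proof.

Part (b) shows that the cost is paid even when nothing goes wrong. It also shows that Cor. 1 is optimal up to the factor $\log U$, since a first refusal can serve as the alarm. Taking $d=\lceil\log_2\log_2U\rceil$ in part (a), for large $U$, gives the lower bound in the last row of Tab. 1.

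*Proof of Thm. 1.* Use the better auditor from Thm. 3. When $K>U$, the minimum in $\Psi$ is the second term, so part (a) of that theorem suffices. The lower bound is Thm. 4(a), because $N\ge\max\{1,c_d\sqrt U\}$ implies $\log(N/\delta)\ge c_d\log(U/\delta)$. □

## 4 Conclusion and Discussion

The worst-case ground truth needed to oversee self-reinforcement is set by how often the judge changes and by the dimension of those changes. At every finite rank, the cost per unit of pressure tends to zero. The saving shrinks quickly, however: each added dimension halves the gap between the exponent and one. For a judge with many adjustable dimensions, the useful bound is $\sqrt{KU}$, which favors infrequent updates.

The model keeps the set of classes and their gain laws fixed. It does not cover newly created classes, or gains that depend on the state beyond a common scale. The constants $C_d$ are not optimized. Finally, the audit detects whether improvement is available but cannot ensure that it remains available, so the impossibility results of Anonymous (2027) are unaffected.

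## REPRODUCIBILITY STATEMENT

The results are theoretical, and no experiments were run. App. A–D contain complete proofs.

## REFERENCES

Anonymous. When self-reinforcement ends self-improvement. Submission to ICLR, 2027.

K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*, 39, 1968.

K. R. W. Brewer, L. J. Early, and S. F. Joyce. Selecting several samples from a single population. *Austral. J. Statist.*, 14, 1972.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23, 1994.

D. G. Harris and V. Kolmogorov. Parameter estimation for Gibbs distributions. arXiv:2007.10824, 2020.

A. Iacob et al. The Red Queen Gödel Machine: Co-evolving agents and their evaluators. arXiv:2606.26294, 2026.

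F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

D. G. Kendall. Branching processes since 1873. *J. London Math. Soc.*, 41, 1966.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62, 2001.

A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 56, 1952.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory*, 42, 1996.

C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 8, 1957.

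S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.

Yu. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inform. Transm.*, 23, 1987.

D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM*, 56, 2009.

X. Sun, Y. Zeng, Z. She, and X. Wang. Which self-improvements should we trust? Reliable self-improvement when agents reuse their benchmarks. arXiv:2609.33180, 2026.

D. Zhou, J. Xie, and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.

# A Proof of the Envelope Bound

We use two facts about convex bodies in $\mathbb R^d$.

- An origin-symmetric body lies between $\mathcal E$ and $\sqrt d\,\mathcal E$ for some centered ellipsoid $\mathcal E$ (John, 1948).
- Every body $Z$ satisfies $\operatorname{vol}(Z-Z)\le\binom{2d}{d}\operatorname{vol}(Z)$ (Rogers and Shephard, 1957).

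Write $\mathbb B_r$ for the centered ball of radius $r$, and $G^\circ=\{v:v\cdot z\le1\text{ for all }z\in G\}$ for the polar of $G$.

### A.1 A Packing Inequality

Let $\Gamma$ be nonempty and compact, and let $L\ge1$. For each class, choose $\theta_i\in\Gamma$ maximizing $p_\theta(i)$, and put $\bar p_i=p_{\theta_i}(i)$. Define

$$h_i(z)=\log\frac{\bar p_i}{p_{\theta_i+z}(i)}=\psi(\theta_i+z)-\psi(\theta_i)-b_i\cdot z,\qquad G_i=\{z\in\mathbb B_L:h_i(z)\le1\}.$$

The function $h_i$ is convex and vanishes at zero. Since $|\nabla\psi|\le1$, we have $|\nabla h_i|\le2$. Hence $G_i$ is a convex body containing $\mathbb B_{1/2}$. Choose a centered ellipsoid with

$$\mathcal E_i\subset G_i\cap(-G_i)\subset\sqrt d\,\mathcal E_i,$$

and let its semiaxes be $\ell_{i,1}\le\dots\le\ell_{i,d}$.

**Lemma 1** (Packing at scale $r$)**.** *For $1\le r\le L$ and every $o\in\mathbb R^d$,*

$$\sum_{i:\,|\theta_i-o|\le r}\bar p_i\prod_{j=1}^d\max\Big\{\min\Big(\frac{\ell_{i,j}}r,1\Big),\frac1{\ell_{i,j}}\Big\}\le C_d. \tag{3}$$

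*Proof.* For $x\in\mathbb R^d$, let $\theta(x)$ be the unique minimizer of $\psi(\theta)+|\theta-x|^2/(2r)$. It is continuous in $x$ and satisfies $\theta(x)+r\nabla\psi(\theta(x))=x$. Put

$$A_i=G_i\cap(-G_i)\cap\mathbb B_r,\qquad Z_i=A_i+\tfrac r2G_i^\circ .$$

**Class $i$ is likely on a translate of $Z_i$.** Take $w\in A_i$ and $v\in\frac12G_i^\circ$. Then $|v|\le1$, because $G_i\supset\mathbb B_{1/2}$. Set $x=\theta_i+rb_i+w+rv$ and $z=\theta(x)-\theta_i$. The equation for $\theta(x)$ becomes

$$z+r\nabla h_i(z)=w+rv,$$

so $|z|\le4r\le4L$.

Suppose $H=h_i(z)>4$. By convexity $z/H\in G_i$, so $v\cdot z\le H/2$. Also $-w\in G_i$, so $-v\cdot w\le1/2$. Using convexity again,

$$H\le h_i(w)+\nabla h_i(z)\cdot(z-w)=h_i(w)+v\cdot(z-w)-\frac{|z-w|^2}r\le\frac32+\frac H2 .$$

This gives $H\le3$, a contradiction. Therefore $p_{\theta(x)}(i)\ge e^{-4}\bar p_i$ for all $x\in\theta_i+rb_i+Z_i$.

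If $|\theta_i-o|\le r$, this translate lies in $o+\mathbb B_{4r}$. Integrating $\sum_ip_{\theta(x)}(i)=1$ over that ball gives

$$\sum_{i:\,|\theta_i-o|\le r}\bar p_i\operatorname{vol}(Z_i)\le e^4\operatorname{vol}(\mathbb B_{4r}). \tag{4}$$

**The volume of $Z_i$.** Both $A_i$ and $G_i^\circ$ contain zero. Hence $Z_i-Z_i$ contains $A_i\supset\mathcal E_i\cap\mathbb B_r$. It also contains

$$\tfrac r2(G_i^\circ-G_i^\circ)\supset\tfrac r2\operatorname{conv}\big(G_i^\circ\cup(-G_i^\circ)\big)=\tfrac r2\big(G_i\cap(-G_i)\big)^\circ\supset\tfrac r{2\sqrt d}\,\mathcal E_i^\circ .$$

Along the $j$th axis of $\mathcal E_i$, the convex set $Z_i-Z_i$ therefore extends in both directions to distance at least

$$\max\{\min(\ell_{i,j},r),\ r/(2\sqrt d\,\ell_{i,j})\}.$$

It contains the cross-polytope spanned by these $2d$ points. By Rogers–Shephard, $\operatorname{vol}(Z_i)$ is at least $c_dr^d$ times the product in Eq. (3). Substituting into Eq. (4) proves the lemma. □

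### A.2 Choosing the Scale

*Proof of Thm. 2.* Set $\rho=L^{2^{-d}}$ and $r_k=\rho^{2^k}$ for $0\le k\le d$. Then $1\le r_0\le\dots\le r_d=L$. The *type* of class $i$ is the least $k<d$ with $\ell_{i,k+1}>r_k$, or $d$ if there is no such $k$.

A class of type $k$ has $\ell_{i,j}\le r_{j-1}$ for $j\le k$ and $\ell_{i,j}>r_k$ for $j>k$. At scale $r=r_k$, its product in Eq. (3) is therefore at least

$$\prod_{j=1}^k\frac1{r_{j-1}}=\rho^{-(2^k-1)}=\frac\rho{r_k}.$$

So the type-$k$ classes with $\theta_i$ in any one ball of radius $r_k$ have $\sum\bar p_i\le C_dr_k/\rho$. The curve is covered by $\lceil L/r_k\rceil\le2L/r_k$ such balls. Each of the $d+1$ types thus contributes at most $2C_dL/\rho$ to $S(\Gamma)$. □

We also need a cruder consequence. At $r=L$, every factor in Eq. (3) is at least $L^{-1/2}$. Taking $\Gamma=\mathbb B_L$ gives

$$S(\mathbb B_L)\le C_dL^{d/2}. \tag{5}$$

# B From Reinforcement to Exponential Families

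### B.1 A Common Representation

We write both updates as

$$n_t(i)=Y_i(s_t(i)),\qquad s_t=\sum_{r<t}\tau_ra_r, \tag{6}$$

where the functions $Y_i$ are nondecreasing, right-continuous, and fixed before the run. For exponential weights, take $Y_i(u)=n_0(i)e^u$ and $\tau_t=\eta_t$.

For copying, we use a controlled form of the embedding of Athreya and Karlin (1968). Let the $Y_i$ be independent rate-one Yule processes started from $n_0(i)$, independent of the auditor's Poisson process. During round $t$, advance the argument of $Y_i$ at speed $a_t(i)$. Also run an independent rejection clock for class $i$ at rate $n_t(i)(1-a_t(i))$. The round ends at the first jump or ring, which determines the class and the decision. Draw the proposal from its conditional law given these.

By memorylessness, class $i$ is accepted with conditional probability $q_t(i)a_t(i)$ and rejected with probability $q_t(i)(1-a_t(i))$. The construction therefore has the law of the copying loop. The duration $\tau_t$ of the round is conditionally exponential with mean $\eta_t$.

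Let $\tau$ be the sum of $\tau_r$ over rounds with $U_{r+1}\le U$. This condition is known before $\tau_r$ is drawn. Under either update, $\mathbb E[e^{\tau_r/2}\mid\text{past}]\le e^{\eta_r}$, since $\eta_r\le1$. Conditional summation and Ville's inequality give

$$\mathbb E\tau\le U,\qquad \mathbb P\big(\tau>2U+2\log(4/\delta)\big)\le\delta/4. \tag{7}$$

### B.2 Removing the Urn Fluctuations

For $s\in[0,\infty)^I$, let $q^s$ be the distribution proportional to $Y_i(s(i))$.

**Lemma 2** (Comparison)**.** *There are random variables $W_i>0$ and $\kappa\ge1$, determined by $(Y_i)$, with $\mathbb Ee^{c\kappa}\le C$ and the following property. Let $p^s(i)\propto W_ie^{s(i)}$. For every nonempty $\mathcal S\subset[0,\infty)^I$ and every $u\ge0$,*

$$\sum_i\sup_{s\in\mathcal S}q^s(i)\le7\kappa\sum_i\sup_{s\in\mathcal S}p^s(i),\qquad \sum_iY_i(u)\le3\kappa n_0e^u .$$

*Proof.* For exponential weights, take $W_i=n_0(i)$ and $\kappa=1$.

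For copying, split the pool into its $n_0$ independent initial lineages. A single lineage has the form $Y(u)=1+\Pi(W(e^u-1))$, where $W$ is a mean-one exponential variable and $\Pi$ is an independent unit-rate Poisson process (Kendall, 1966). Put

$$X=1+W+\sup_{v\ge0}(\Pi(v)-2v)+\sup_{v\ge0}(v-2\Pi(v)).$$

Then $Y(u)\le2We^u+X$ and $We^u\le2Y(u)+X$ for all $u$. The processes $e^{\Pi(v)-2v}$ and $e^{v/2-\Pi(v)}$ are supermartingales, so both suprema have exponential tails. Hence $\mathbb Ee^{cX}\le C$.

Let $W_i$ and $X_i$ be the sums of $W$ and $X$ over the lineages of class $i$. Set $\kappa=\sum_iX_i/n_0$. Jensen's inequality gives $\mathbb Ee^{c\kappa}\le C$.

Given $s$, write $n=\sum_iY_i(s(i))\ge n_0$. Then $\sum_iW_ie^{s(i)}\le2n+\kappa n_0\le3\kappa n$, so

$$q^s(i)\le\frac{X_i}{n_0}+\frac{2W_ie^{s(i)}}n\le\frac{X_i}{n_0}+6\kappa\,p^s(i).$$

Take suprema, sum over $i$, and use $\sum_i\sup_sp^s(i)\ge1$. This proves the first claim. The second follows from $\sum_iW_i\le\sum_iX_i=\kappa n_0$. □

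### B.3 Coordinates

Let $\mathcal V$ be the space of vectors $(\mathbb E_{P_i}f)_{i\in I}$ with $f\in\mathcal F$. It contains the constants and every $s_t$. Fix a class $i_0$. The subspace $\{s\in\mathcal V:s(i_0)=0\}$ has dimension at most $d$. John's theorem gives a linear map $T$ from this subspace into $\mathbb R^d$ with

$$\|s\|_\infty\le|Ts|\le\sqrt d\,\|s\|_\infty .$$

On the subspace we can therefore write $s(i)=b_i\cdot Ts$ with $|b_i|\le1$.

Extend $T$ to $\mathcal V$ by sending constants to zero. Then $p^s=p_{Ts}$ in the notation of Sec. 3.1, and $|Ts|\le\sqrt d\,u$ whenever $0\le s\le u$. By Eq. (6), the points $Ts_t$ for audited $t$ lie on a curve of length at most $\sqrt d\,\tau$. Thm. 2 and Lem. 2 give the pathwise bound

$$\sum_i\sup_{t\text{ audited}}q_t(i)\le C_d\,\kappa\,(1+\tau)^{1-2^{-d}}. \tag{8}$$

For $u\ge1$, put $\mathcal S_u=\{s\in\mathcal V:0\le s\le u\}$. Eq. (5) and Lem. 2 give

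$$\sum_i\sup_{s\in\mathcal S_u}q^s(i)\le C_d\,\kappa\,u^{d/2}. \tag{9}$$

# C Proof of the Audit Guarantee

### C.1 Expected Cost

The newly exposed part of $\mathcal R_t$ is determined by the past. Its number of points is conditionally Poisson, with mean equal to its area. The expected number of labels therefore equals the expected area of $\bigcup_t\mathcal R_t$.

The height of $\mathcal R_t$ above class $i$ is at most $2\lambda q_t(i)$. By Eqs. (7) and (8) and Hölder's inequality, the expected area is at most

$$C_d\lambda\,(\mathbb E\kappa^{2^d})^{2^{-d}}(1+\mathbb E\tau)^{1-2^{-d}}\le C_d\lambda U^{1-2^{-d}}.$$

### C.2 Simultaneous Accuracy

We use the following theorem of Li et al. (2001). Let $\mathcal H$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $v$, and let $\alpha,\nu,\delta'\in(0,1/2]$. Take an i.i.d. sample from a law $Q$, of size at least

$$\frac{C}{\alpha^2\nu}\Big(v\log\frac1\nu+\log\frac1{\delta'}\Big).$$

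With probability at least $1-\delta'$, its empirical law $\widehat Q$ satisfies

$$|\widehat Q\chi-Q\chi|\le\alpha(\widehat Q\chi+Q\chi+\nu)\quad\text{for all }\chi\in\mathcal H. \tag{10}$$

**All possible regions.** Regard the auditor's Poisson process as sampled in advance. Put $u=2U+2\log(4/\delta)$. By Eq. (7), except with probability $\delta/4$, every audited $s_t$ lies in $\mathcal S_u$. By Lem. 2, except with probability $\delta/4$, we have $\kappa\le C\log(4/\delta)$.

Condition on functions $(Y_i)$ satisfying the second bound. This leaves the law of the Poisson process unchanged. We prove accuracy for all $s\in\mathcal S_u$ at once, so it does not matter how the loop selects $s_t$.

Let $\mathcal R(s)$ and $k(s)$ be defined by Eq. (1) with weights $Y_i(s(i))$. Each $\mathcal R(s)$ has area in $[\lambda,2\lambda)$. By Lem. 2, $0\le k(s)\le k_*:=\log_2(3\kappa e^u)$. All these regions lie in

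$$\Omega=\Big\{(i,\xi):\xi\le2\lambda\sup_{s\in\mathcal S_u}q^s(i)\Big\}.$$

Write the area of $\Omega$ as $\lambda/\nu$. By Eq. (9), $2\le1/\nu\le C_d\kappa u^{d/2}$.

Except with probability $e^{-\lambda/(8\nu)}\le\delta/4$, the set $\Omega$ contains at least $\lambda/(2\nu)$ points. Given their number, the marked points are i.i.d. Their law $Q$ satisfies $\nu\le Q(\mathcal R(s))<2\nu$.

**Dimension.** Fix $k$. For $s$ with $k(s)=k$,

$$(i,\xi)\in\mathcal R(s)\iff s(i)\ge c_k(i,\xi):=\inf\{x\ge0:\lambda Y_i(x)\ge2^kn_0\xi\}.$$

The functions $(i,\xi)\mapsto s(i)-c_k(i,\xi)$ lie in a linear space of dimension at most $d+2$. The regions therefore have VC dimension at most $d+2$. For any fixed $[0,1]$-valued function $w$, the class $\{w\mathbf 1_{\mathcal R(s)}:k(s)=k\}$ has pseudo-dimension at most $d+2$.

Choose an Auerbach basis $(\varphi_j)$ of $\mathcal F$ for the supremum norm. Thus $|\varphi_j|\le1$, and every $f\in\mathcal F$ with $|f|\le1$ has coefficients in $[-1,1]$. Apply Eq. (10) for each $k\le k_*$, to $w=1$ and to each $w=(1+\varphi_j(y)g)/2$, with

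$$\alpha=\frac m{80(d+1)},\qquad\delta'=\frac\delta{4(d+2)(k_*+1)}.$$

Both $\log(1/\nu)$ and $\log(1/\delta')$ are at most $C_d\log(U/\delta)$. So $\lambda/(2\nu)$ points suffice once the constant in $\lambda$ is large enough. These applications fail with total probability at most $\delta/4$.

**The estimate.** Every function $\chi$ just considered has $Q\chi\le2\nu$. Eq. (10) then implies $|\widehat Q\chi-Q\chi|\le10\alpha\nu$. By linearity, the error for $fg\mathbf 1_{\mathcal R(s)}$ is at most $30(d+1)\alpha\nu$. With $\mathcal R=\mathcal R(s)$, we have $\widehat Q(\mathcal R)>0$, $Q(\mathcal R)\ge\nu$, and $|fg|\le1$. Hence

$$\left|\frac{\widehat Q(fg\mathbf 1_{\mathcal R})}{\widehat Q(\mathcal R)}-\frac{Q(fg\mathbf 1_{\mathcal R})}{Q(\mathcal R)}\right|\le30(d+1)\alpha+10\alpha\le\frac m2 .$$

At $s=s_t$, the two ratios are $\widehat D_t(f)$ and $D_t(f)$. The four exceptional events have total probability at most $\delta$. This proves Thm. 3(a). □

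### C.3 Restarting at Each Version

Condition on the history at the moment a new function $f$ is announced. Until the next change, the loop has rank at most one, with $\mathcal F=\operatorname{span}\{1,f\}$. Apply App. B and App. C.2 with the current pool as the initial pool, fresh auxiliary processes, and error probability $\delta/K$. A union bound gives validity. Since $K\le U$, we may take $\lambda=Cm^{-2}\log(U/\delta)$.

Let $\kappa_j$ be the comparison variable of phase $j$, and $\tau^{(j)}$ the part of $\tau$ spent in that phase. Then $\mathbb E\sum_j\kappa_j^2\le CK$ and $\mathbb E\sum_j\tau^{(j)}\le U$. By Eq. (8) with $d=1$ and Cauchy–Schwarz, the expected cost is at most

$$C\lambda\,\mathbb E\sum_j\kappa_j\sqrt{1+\tau^{(j)}}\le C\lambda\sqrt{K(K+U)}\le C\lambda\sqrt{KU}.$$

This proves Thm. 3(b). □

# D Proof of the Lower Bounds

Set

$$\beta=2\log(50d),\quad\varepsilon=\frac1{4d},\quad\gamma=\frac1{d(d+1)},\quad\Lambda=\frac{2\beta}{\varepsilon\gamma},\quad V=\frac U{8\Lambda d}.$$

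Then $V\ge cU/(d^4\log(2d))$. If $V<1$, a single class meets the required bound on $N$. In that case, use the fixed rule $f^\circ$ of App. D.2 and go to App. D.4. From now on assume $V\ge1$.

### D.1 The Grid

Put $V_d=V$. For $j=d,\dots,2$, set $M_j=\lfloor\sqrt{V_j}\rfloor$ and $V_{j-1}=V_j/M_j$. Since $1\le V_{j-1}\le2\sqrt{V_j}$, induction gives $V_1\le4V^{2^{1-d}}$. The product $R=M_2\cdots M_d$ equals $V/V_1$, so $R\ge V^{1-2^{1-d}}/4$.

While $2R-1>K$, decrease some $M_j\ge2$ by one. Each such step at most halves $R$. Afterwards,

$$2R-1\le K,\qquad R\ge\tfrac14\min\{K,V^{1-2^{1-d}}\}.$$

Set $M_1=\lfloor\sqrt{V/R}\rfloor\ge1$ and $I=\prod_{j}\{0,\dots,M_j-1\}$. Then

$$M_j^2\prod_{k>j}M_k\le V\ \text{ for all }j,\qquad N=|I|\ge\tfrac12\sqrt{RV}\ge\tfrac14\min\{\sqrt{KV},V^{1-2^{-d}}\}. \tag{11}$$

### D.2 The Judge and the Schedule

The visible part of a proposal is its score $y\in\{0,\dots,d\}$, so the rank is at most $d$. For class $i=(i_1,\dots,i_d)$, put

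$$x_j=\frac{i_j}{M_j}\quad(j<d),\qquad x_d=\frac{\varepsilon M_d\,i_d}{2dV}.$$

These numbers lie in $[0,1]$. Let $\mathbf e_y$ be the point mass at $y$. Give class $i$ the score law

$$\mathrm{Unif}\{0,\dots,d\}+\gamma\sum_{j=1}^{d-1}x_j\Big(\mathbf e_j-\tfrac jd\mathbf e_d-(1-\tfrac jd)\mathbf e_0\Big)+\gamma x_d(\mathbf e_d-\mathbf e_0).$$

This is a probability law because $\gamma d\le1/(d+1)$. It satisfies $\mathbb E[y/d]=\frac12+\gamma x_d$ and $\mathbb P(y=j)=\frac1{d+1}+\gamma x_j$ for $1\le j<d$.

We use the acceptance functions

$$f^\circ(y)=\frac14+\frac y{2d},\qquad f^{\pm j}(y)=f^\circ(y)\pm\varepsilon\mathbf 1\{y=j\}\quad(1\le j<d).$$

Each is strictly increasing with values in $[1/4,3/4]$.

Consider exponential weights started from $n_0(i)=e^{-\beta|i|^2}$. The pool always has the form $q(i)\propto e^{-\beta|i-z|^2}$, with $z=0$ initially. Put $\Delta=4\Lambda dV/M_d$. Per unit of pressure, every one of the functions increases $z_d$ by $1/\Delta$. The function $f^{\pm j}$ also changes $z_j$ by $\pm1/(\Lambda M_j)$.

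Traverse the grid of the first $d-1$ coordinates in snake order, by unit steps, with coordinate 1 changing fastest. Coordinate $j$ makes $(M_j-1)\prod_{j<k<d}M_k$ steps, each taking pressure $\Lambda M_j$. By Eq. (11), a traversal takes pressure at most $\Lambda dV/M_d=\Delta/4$.

Start a traversal whenever $z_d$ reaches one of $0,\dots,M_d-1$, reversing the direction each time. Use $f^\circ$ between traversals, and keep the last function in force at the end. If the traversals are empty, as when $d=1$, use $f^\circ$ throughout.

A traversal has at most $2R/M_d-1$ straight pieces, so the schedule has at most $2R-1\le K$ versions. It is completed within pressure $M_d\Delta=U/2$. Choose the step sizes so that every unit step begins and ends at a round.

For each class $i$, some round then has $z_j=i_j$ for $j<d$ and $|z_d-i_d|\le1/4$. In that round,

$$q(i)\ge\Big(1+2\sum_{k\ge1}e^{-\beta k/2}\Big)^{-d}\ge e^{-2/49}>0.95 .$$

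With $K=\infty$, this also shows that the exponent in Thm. 2 cannot be lowered.

### D.3 The Same Schedule under Copying

Start from $n_0(i)=\lceil Ae^{-\beta|i|^2}\rceil$, and in round $t$ use the function scheduled for pressure $U_t$. Let $A\to\infty$ in the representation of Eq. (6). Three approximations apply.

1. The process $e^{-u}Y_i(u)/n_0(i)$ is a mean-one martingale with variance at most $1/n_0(i)$.
2. Over the audited rounds, $s_t(i)-\sum_{r<t}\eta_ra_r(i)$ is a martingale with variance at most $U/n_0$.
3. The sum $\sum_{r<t}\eta_ra_r(i)$ is a Riemann sum, of mesh at most $1/n_0$, for a fixed piecewise constant function.

By Doob's inequality, the pool converges in probability to the pool of App. D.2, uniformly up to pressure $U$. Let $\mathcal G$ be the event that every class has share at least $0.9$ in some audited round. For large $A$, we have $\mathbb P(\mathcal G)\ge1/2$. Under exponential weights, or with a single class, $\mathcal G$ is certain.

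### D.4 Hidden Gains

Put $\mu=7m\le1/2$. For $\sigma\in\{\pm1\}^I$, let a proposal of class $i$ have gain $g\in\{\pm1\}$ with mean $\mu\sigma_i$, independently of its score. In a round with $q_t(i)\ge0.9$,

$$\sigma_iD_t\ge\mu\big(0.9\cdot\tfrac14-0.1\cdot\tfrac34\big)\ge m. \tag{12}$$

The visible run depends neither on $\sigma$ nor on the auditor. We may therefore condition on $\mathcal G$ and treat the run as independent randomness available to the auditor. This at most doubles its error probability and its expected cost.

Each new label of class $i$ is a fresh draw with mean $\mu\sigma_i$. The KL divergence between the two possible laws of this draw is

$$\iota=\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2 .$$

Let $T_i$ count the labels of class $i$. We may assume that their expectations are finite.

*Proof of Thm. 4(a).* By Eq. (12), a valid auditor recovers all of $\sigma$ with probability at least $1-2\delta$. We give a direct proof of the usual $N\log N$ cost of reading $N$ noisy bits (compare Feige et al., 1994).

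Take $\sigma$ uniform, and let $L_i$ be the final log-likelihood ratio of $\sigma_i=1$ against $\sigma_i=-1$. The posterior is a product measure. Its less likely value in coordinate $i$ has probability $e_i=1/(1+e^{|L_i|})$. Hence $\mathbb E\prod_i(1-e_i)\ge1-2\delta$.

By Markov's inequality, with probability at least $1/2$ this product is at least $1-4\delta$. On that event $\sum_ie_i\le8\delta$, so at least half the classes have $e_i\le16\delta/N\le1/4$.

Given the transcript, $\sigma_iL_i$ has mean $(1-2e_i)|L_i|\ge0$. For the classes just identified, this mean is at least

$$\frac12\log\frac{3N}{64\delta}\ge\frac18\log\frac N\delta,$$

since $N/\delta\ge64$. Wald's identity gives $\mathbb E[\sigma_iL_i]=\iota\,\mathbb ET_i$. Summing over classes,

$$3\mu^2\,\mathbb E\sum_iT_i\ge\frac N{32}\log\frac N\delta .$$

Some $\sigma$ has at least this average cost. □

*Proof of Thm. 4(b).* When all signs are positive, $D_t\ge\mu/4\ge m$ in every round. The alarm then has probability at most $2\delta$. When only $\sigma_i$ is negative, Eq. (12) forces an alarm with probability at least $1-2\delta$.

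The divergence between these two transcript laws is $\iota\,\mathbb E_+T_i$, where $\mathbb E_+$ refers to the loop with all signs positive (Kaufmann et al., 2016). Data processing gives

$$\iota\,\mathbb E_+T_i\ge\mathrm{kl}(2\delta,1-2\delta)\ge c\log(1/\delta).$$

Summing over the $N$ classes completes the proof. □
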